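# Minimax Comparison of Regression Curves When the Covariate Is Measured with Error

Claude

*Autonomous unpublished manuscript*

*We determine the minimax rate for testing the equality of two regression curves when a $d$-dimensional covariate is observed with additive error and the two designs are unequal and unknown. The error density is known, isotropically ordinary smooth, and of order $\nu>0$. The responses may be heteroscedastic, and the design densities are bounded and locally bounded away from zero. The ratio of the design densities, the first curve and the difference of the curves have Hölder smoothness $\alpha$, $\beta$ and $s$, where $\alpha+\beta>d/2$ and $s>d/4$. We prove that the $L^2$ separation rate is $n^{-1/\kappa}$, with*

$$\kappa=\max\Big\{2+\frac{4\nu+d}{2s},\ \ 2+\frac d{2s}+\frac{2(\nu-\min\{\alpha,\beta\})}{\alpha+\beta},\ \ 1+\frac d{4s}+\frac{4\nu+d}{2(\alpha+\beta)}\Big\}.$$

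*The first term is the usual cost of deconvolution. The other two arise because the designs differ. Given the remaining constants of the model, one test attains $(\ln\ln n/n)^{1/\kappa}$ for all $s$ in a compact range. We also find the minimax rates for estimating the difference at a point and, when $\nu\ne\min\{\alpha,\beta\}$, for estimating a constant difference.*

**Keywords** Analysis of covariance; Comparison of regression curves; Deconvolution; Errors in variables; Minimax testing.

**Mathematics Subject Classification** Primary 62G10; Secondary 62G08, 62C20.

## 1. Introduction

Two groups are often compared after adjustment for a covariate that cannot be recorded exactly. We consider two independent samples $\{(y_{ij},w_{ij}),\ j=1,\dots,n\}$, $i=1,2$, with

$$y_{ij}=f_i(x_{ij})+\varepsilon_{ij},\qquad w_{ij}=x_{ij}+u_{ij}. \tag{1}$$

Within each sample the observations are i.i.d. The unobserved covariate $x_{ij}\in\mathbb R^d$ has an unknown density $p_i$, and $E(\varepsilon_{ij}\mid x_{ij})=0$. The measurement error $u_{ij}$ has a known density $\phi$ and is independent of $(x_{ij},y_{ij})$. Writing $\delta=f_2-f_1$, we wish to test

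$$H_0:\delta=0\quad\text{versus}\quad H_1:\delta\ne0 \tag{2}$$

on a region covered by both designs.

For an exactly observed covariate, tests of (2) were developed by Hall and Hart (1990), Dette and Neumeyer (2001) and Neumeyer and Dette (2003), among others. Zou et al. (2010), building on Guerre and Lavergne (2005), pursued two goals: a calibration that does not involve the designs, and power that adapts to the smoothness of $\delta$. The corresponding estimation problem, in which $\delta$ is a treatment effect, has a detailed minimax theory; see Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). All of these works take the covariate to be exact.

Measurement error matters here because, when $p_1\ne p_2$, the observable regressions $E(y\mid w)$ generally differ even under $H_0$. For linear curves this goes back to Lord (1960). Fan and Truong (1993) found the optimal rate for estimating a single nonparametric curve. Butucea (2007) and Ingster et al. (2012) found optimal rates for testing a simple hypothesis from indirect observations. Liang (2000) and Zhu and Cui (2003) studied partially linear models with errors in variables, and Dong and Taylor (2022) studied significance tests. We know of no earlier minimax result for (2) in model (1) with unequal unknown designs.

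In this article we find the minimax rate, and thereby determine when the designs and the common curve cost nothing. We work under the condition $\alpha+\beta>d/2$, which is the familiar range for root-$n$ covariate adjustment with exact covariates (Robins et al., 2008, 2009). With measurement error this condition is far from sufficient. For example, if no smoothness is imposed on the designs, the rate for equal designs survives exactly when $\beta\ge s$. For parallel curves and $\nu\neq\min\{\alpha,\beta\}$, root-$n$ analysis of covariance is possible exactly when

$$\min\{\alpha,\beta\}>\nu\quad\text{and}\quad \alpha+\beta\ge2\nu+d/2 .$$

The main technical difficulty is the lower bound. Convolution spreads each local perturbation over the whole space, so the usual factorization of mixtures over cells is lost. We restore it by generating the data from independent Gaussian variables, one for each perturbation.

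Section 2 presents the test and the main results. Section 3 evaluates the rates in some standard cases and describes their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1. *Testing Procedure*

Let $\Omega=[0,1]^d$ and $\Omega_+=[-2,3]^d$. Put $r=p_2/p_1$ and $\gamma=\min\{\alpha,\beta\}$. The precise conditions are listed in Sec. 2.2.

Let $\phi^*$ be the characteristic function of $\phi$. For $g\in C_c^\infty(\mathbb R^d)$, write $\hat g(t)=\int e^{-\mathrm it^\top x}g(x)\,dx$ and

$$\mathcal Dg(w)=(2\pi)^{-d}\int e^{\mathrm it^\top w}\,\hat g(t)/\phi^*(t)\,dt .$$

Then $E\,\mathcal Dg(x+u_{ij})=g(x)$. Given a subsample of sample $i$, let $\mathbb P_i(g)$ and $\mathbb Q_i(g)$ be the averages of $\mathcal Dg(w_{ij})$ and $y_{ij}\mathcal Dg(w_{ij})$ over it. They satisfy

$$E\,\mathbb P_i(g)=\int gp_i,\qquad E\,\mathbb Q_i(g)=\int gf_ip_i. \tag{3}$$

These operations are applied to vectors and matrices entrywise.

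Fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$. Let $v$ be the vector of monomials of degree at most $D$, where $D\ge\max\{\alpha,\beta\}$. For a power of two $m\geq 1$ and $z\in\{-m,\dots,2m\}^d$, define

$$v_{m,z}(x)=v(mx-z),\qquad B_{m,z}(x)=\chi(mx-z)v_{m,z}(x),\qquad S^{(i)}_{m,z}=m^d\int B_{m,z}v_{m,z}^\top\,p_i .$$

Under Condition C1 below, the eigenvalues of $S^{(i)}_{m,z}$ lie in a known interval $[c_1,c_2]$, with $0<c_1<c_2$.

The procedure uses a coarse resolution $k$ for the difference and a fine resolution $K$ for the nuisance functions. Call $(k,K)$ *admissible* if both are powers of two, $1\le k\le K$, and $K^{2\nu+d}\le n/(\ln n)^5$.

Divide each sample into six parts of size $\lfloor n/6\rfloor$. From the first part take $J=\lceil(\ln n)^2\rceil$ disjoint batches, the $j$th of size $\lfloor n/\{12(J-j+1)^2\}\rfloor$. Starting from $\theta_z^0=0$ and using batch $j$ at step $j$, compute

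$$\theta_z^j=\theta_z^{j-1}+c_2^{-1}K^d\big\{\mathbb Q_1(B_{K,z})-\mathbb P_1(B_{K,z}v_{K,z}^\top)\,\theta_z^{j-1}\big\}. \tag{4}$$

Estimate $f_1$ by $\hat f=\sum_zB_{K,z}^\top\theta_z^J$. Obtain an estimator $\hat r$ of $r$ in the same way from the second parts, with $\mathbb P_2(B_{K,z})$ in place of $\mathbb Q_1(B_{K,z})$. On the third parts, form

$$R(\psi)=\{\mathbb Q_2(\psi)-\mathbb P_2(\psi\hat f)\}-\{\mathbb Q_1(\psi\hat r)-\mathbb P_1(\psi\hat r\hat f)\}. \tag{5}$$

The remaining three parts give an independent copy $R'$. The test statistic is

$$T_{k,K}=k^d\sum_{z\in\{0,\dots,k\}^d}R(B_{k,z})^\top R'(B_{k,z}).$$

To set its critical value, let $a_K=\sum_{m=1,2,4,\dots,K}m^{\nu-\gamma}$ and

$$V_{k,K}=\frac{k^{2\nu}+a_K^2}{n}+\frac{K^{4\nu+d}}{n^2},\qquad t_{k,K}=K^{-2(\alpha+\beta)}+k^{d/2}V_{k,K}. \tag{6}$$

For a constant $C_*$, the test is

$$\text{reject }H_0\quad\text{if}\quad T_{k,K}>C_*t_{k,K}. \tag{7}$$

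When $s$ is unknown, split both samples into $\lceil10\ln\ln n\rceil$ equal folds, discarding any remainder. Apply (7) within each fold, with the fold size in place of $n$. The *adaptive test* rejects if, for some admissible pair, more than half of the folds reject.

**Remark 2.1.** Unbiased estimation of the entries of a local polynomial system is due to Delaigle et al. (2009). The recursion (4) solves this system with negligible bias. It is a randomized Neumann series, related to the higher-order corrections of Robins et al. (2008). Statistic (5) is a doubly robust score with independently fitted nuisance functions, as in Newey and Robins (2018). Deconvolved weights appear in McCaffrey et al. (2013). Note that (5) deconvolves each product as a whole. This is how the roughness of $r$ and $f_1$ enters the variance.

### 2.2. *Main Results*

For $t>0$, let $\mathcal H(t)$ be the Hölder ball of order $t$ and radius $M$ on $\Omega_+$. Thus the derivatives of order at most $\lceil t\rceil-1$ are bounded by $M$, and those of top order are Hölder with exponent $t-\lceil t\rceil+1$ and constant $M$. Let $\mathcal H(0)$ consist of the measurable functions bounded by $M$, and $\mathcal H(\infty)$ of the constants bounded by $M$. Throughout, $M$ is fixed and exceeds a constant depending only on $d$ and $\phi$, and $\nu>0$.

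**Conditions**

(C1) For $i=1,2$, we have $p_i\le M$ on $\mathbb R^d$, $p_i\ge1/M$ on $\Omega_+$, and $E(y_{ij}^2\mid x_{ij})\le M$.

(C2) $r\in\mathcal H(\alpha)$ and $f_1\in\mathcal H(\beta)$, where $\alpha,\beta\in[0,\infty)$ and $\alpha+\beta>d/2$.

(C3) $|\phi^*(t)|\ge c_\phi(1+|t|)^{-\nu}$ for all $t$ and some $c_\phi>0$.

(C4) There are an integer $\ell>\nu$ and a constant $C_\phi$ such that, for each $h\in(0,1]$, some smooth $\phi_h$ satisfies
$$\|\phi-\phi_h\|_1+h^\ell\sum_{|a|=\ell}\|\partial^a\phi_h\|_1\le C_\phi h^\nu .$$

**Remark 2.2.** Neither design density has to be continuous. Condition C3 is used only for upper bounds. Condition C4, which says that $\phi$ lies in the Besov space $B^\nu_{1,\infty}$, is used only for lower bounds. On the line, both hold for Laplace errors with $\nu=2$ and for gamma errors with shape $\nu$. In any dimension they hold for $\phi^*(t)=(1+|t|^2)^{-\nu/2}$. Unequal sample sizes of the same order change only the constants.

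Let $\mathcal P_0$ be the set of models satisfying C1 and C2 with $\delta=0$ on $\Omega_+$. Let $\mathcal P_s(\rho)$ be the set satisfying C1 and C2 with $\delta\in\mathcal H(s)$ and $\|\delta\|_{L^2(\Omega)}\ge\rho$. The *total error* of a test against $\mathcal P_s(\rho)$ is its maximal type I error over $\mathcal P_0$ plus its maximal type II error over $\mathcal P_s(\rho)$.

We first describe the accuracy of the score (5).

**Proposition 2.1.** *Assume C1–C3. For all large $n$, all admissible $(k,K)$, and all $\psi=k^{d/2}\sum_{z\in\{0,\dots,k\}^d}\mathbf c_z^\top B_{k,z}$,*

$$\Big|E R(\psi)-\int\psi\delta p_2\Big|\le CK^{-(\alpha+\beta)}\|\psi\|_1,\qquad \operatorname{Var}R(\psi)\le CV_{k,K}|\mathbf c|^2 .$$

To treat testing and estimation together, introduce a number $\vartheta\ge0$ and put

$$\kappa_0=2+\vartheta+\frac{2\nu}s,\qquad \kappa_1=2+\vartheta+\frac{2(\nu-\gamma)}{\alpha+\beta},\qquad \kappa_2=1+\frac\vartheta2+\frac{4\nu+d}{2(\alpha+\beta)}. \tag{8}$$

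Let $\kappa=\max\{\kappa_0,\kappa_1,\kappa_2\}$ and $\rho_n=n^{-1/\kappa}$. Take $k$ and $K$ to be the least powers of two with

$$k\ge\rho_n^{-1/s},\qquad K\ge\rho_n^{-1/\min\{s,\alpha+\beta\}}. \tag{9}$$

In the next three theorems, $\vartheta=d/(2s)$.

**Theorem 2.1.** *Assume C1–C3 and $d/4<s\le D$. For every $\epsilon\in(0,1)$ there are constants $C_*$ and $C$ such that, for large $n$, the test (7) with resolutions (9) has total error at most $\epsilon$ against $\mathcal P_s(Cn^{-1/\kappa})$.*

**Theorem 2.2.** *Assume C1–C3 and $d/4<s_0\le D$. There are constants $C_*$ and $C$ such that the total error of the adaptive test against $\mathcal P_s\{C(\ln\ln n/n)^{1/\kappa}\}$ tends to zero, uniformly in $s\in[s_0,D]$.*

The next theorem shows that the rate in Theorem 2.1 cannot be improved.

**Theorem 2.3.** *Assume C1, C2, C4 and $d/4<s<\infty$. For every $\epsilon\in(0,1)$ there is $c>0$ such that, for large $n$, every test has total error at least $1-\epsilon$ against $\mathcal P_s(cn^{-1/\kappa})$. If $\alpha\le\beta$ and $\kappa=\kappa_1$, this remains true for tests that are given $p_1$ and $p_2$.*

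**Remark 2.3.** The exponent $\kappa_0$ gives the rate $n^{-2s/(4s+4\nu+d)}$ familiar from inverse problems. Its lower bound is proved with $p_1=p_2$ and $f_1=0$, so we call it the *oracle rate*. The other two exponents describe confounding. Fine oscillations of the common curve and of the design ratio are each damped by the measurement error. Their product, however, has a slowly varying part that imitates $\delta$. The exponent $\kappa_1$ applies when one of the two oscillations can be recovered from the data, and $\kappa_2$ when neither can.

**Remark 2.4.** Comparing the terms in (8) shows that, under C1–C4, the oracle rate is attainable if and only if

$$\nu\Big(1-\frac{\alpha+\beta}s\Big)\le\min\Big\{\gamma,\ \frac{\alpha+\beta}2\Big(1+\frac d{4s}\Big)-\frac d4\Big\}.$$

This always holds when $s\le\alpha+\beta$, and it would always hold if $\nu$ were zero. If $\alpha=0$, it holds exactly when $s\le\beta$, however small $\nu>0$ may be.

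### 2.3. *Estimation of the Difference*

The score (5) also yields an estimator. Fix $x_0\in\Omega$ and let $z$ be a lattice point nearest to $kx_0$. Compute $k^d\mathbb P_2(B_{k,z}v_{k,z}^\top)$ from the second sample. Let $\tilde S$ be its Frobenius projection onto the symmetric matrices with eigenvalues at least $c_1$, and put

$$\hat\delta(x_0)=v_{k,z}(x_0)^\top\tilde S^{-1}k^dR(B_{k,z}). \tag{10}$$

**Theorem 2.4.** *Assume C1–C4. Let $0<s\le\infty$ and take $\vartheta=d/s$ in (8). If $s=\infty$, assume also that $\nu\ne\gamma$. Then*

$$\inf_{\tilde\delta}\ \sup_{\mathcal P_s(0)}E|\tilde\delta-\delta(x_0)|\asymp n^{-1/\kappa},$$

*where the infimum is over all estimators. The rate is attained by (10) with resolutions (9), taking $D\ge s$ when $s$ is finite.*

The case $s=\infty$ is the analysis of covariance, in which the curves are parallel on $\Omega_+$. Then $\vartheta=0$ and $\kappa_0=2$, which gives the following.

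**Corollary 2.1.** *Assume C1–C4 and $\nu\ne\min\{\alpha,\beta\}$. A difference that is constant on $\Omega_+$ can be estimated uniformly at rate $n^{-1/2}$ if and only if $\min\{\alpha,\beta\}>\nu$ and $\alpha+\beta\ge2\nu+d/2$.*

**Remark 2.5.** Two earlier results provide checks on (8). For $\nu=0$ and $\vartheta=d/s$, the exponents $\kappa_0$ and $\kappa_2$ are those of Kennedy et al. (2024). For $d=1$, $\alpha=\beta$ and $\vartheta=0$, the exponent $\kappa_2$ is that of Butucea (2007) for a quadratic functional in deconvolution. The exponent $\kappa_1$ is never dominant in either case. It shows that no finite smoothness of one nuisance function restores the root-$n$ rate once the other has smoothness below $\nu$.

## 3. The Rates in Some Standard Cases

Table 1 gives the exponents for a scalar covariate with Laplace error. Setting $\nu=0$ in (8) would give $4/9$, $8/17$ and $1/2$ in every row.

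**Table 1.** The exponent $1/\kappa$ for $d=1$ and $\nu=2$, with a dominant term in parentheses

| $(\alpha,\beta)$ | Testing, $s=2$ | Testing, $s=4$ | Constant difference |
|---|---|---|---|
| $(0,1)$ | $4/25$ ($\kappa_1$) | $8/49$ ($\kappa_1$) | $1/6$ ($\kappa_1$) |
| $(0,2)$ | $4/17$ ($\kappa_0$) | $8/33$ ($\kappa_1$) | $1/4$ ($\kappa_1$) |
| $(1,1)$ | $4/17$ ($\kappa_0$) | $16/53$ ($\kappa_2$) | $4/13$ ($\kappa_2$) |
| $(1,2)$ | $4/17$ ($\kappa_0$) | $8/25$ ($\kappa_0$) | $3/8$ ($\kappa_1$) |
| $(3,3)$ | $4/17$ ($\kappa_0$) | $8/25$ ($\kappa_0$) | $1/2$ ($\kappa_0$) |

The row $(1,2)$ is close to the smoothness assumed by Zou et al. (2010). There the tests attain the oracle rate, but a constant difference can be estimated only at rate $n^{-3/8}$.

A normal density satisfies C4 for every $\nu$. The lower bounds therefore show that normal measurement error rules out every polynomial rate, even for a constant difference.

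The results have the following limits. The procedures use $\phi$, $\alpha$, $\beta$ and $M$, and the critical value is conservative. We do not claim that the power of $\ln\ln n$ in Theorem 2.2 is optimal. The lower bounds use binary responses, so they do not settle the submodel with homoscedastic normal $\varepsilon_{ij}$. For $d\ge2$, errors with independent coordinates generally do not satisfy C3 and C4 with the same $\nu$.

## Appendix

Constants $C$ may change from line to line. They do not depend on $n$, $k$, $K$ or the unknown functions. We write $\|\cdot\|$ for the $L^2$ norm, $\|g\|_\nu^2=\int(1+|t|)^{2\nu}|\hat g(t)|^2dt$, and

$$\zeta^2=K^{2\nu+d}/n .$$

In the upper bounds, $\ell$ is any integer exceeding $\nu$.

By C1, $E\{(1+y_{ij}^2)\,\mathcal Dg(w_{ij})^2\}\le(1+M)M\|\mathcal Dg\|^2$. Hence C3 and Plancherel's identity give, for a subsample of size $n'$,

$$\operatorname{Var}\mathbb P_i(g)+\operatorname{Var}\mathbb Q_i(g)\le C\|g\|_\nu^2/n'. \tag{A.1}$$

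For $m\ge1$ we have $(1+|t|)^{2\nu}\le Cm^{2\nu}(1+|t/m|^{2\ell})$, so that

$$\|g\|_\nu^2\le Cm^{2\nu}\sum_{|a|\le\ell}m^{-2|a|}\|\partial^ag\|^2. \tag{A.2}$$

The population local polynomial fit of a function $F$ is

$$\Pi_mF=\sum_zB_{m,z}^\top\big(S^{(1)}_{m,z}\big)^{-1}m^d\int B_{m,z}Fp_1 .$$

**Lemma A.1.** *Let $F\in\mathcal H(t)$ with $0\le t\le D$. On $[-1,2]^d$, for $|a|\le\ell$,*

$$|\Pi_mF-F|\le Cm^{-t},\qquad|\partial^a\Pi_mF|\le Cm^{|a|},\qquad|\partial^a(\Pi_{2m}F-\Pi_mF)|\le Cm^{|a|-t}.$$

*Proof.* Fix $x$, and let $P$ be the Taylor polynomial of $F$ at $x$, with $P=0$ if $t=0$. Only boundedly many $B_{m,z}$ have $x$ in their support, and $|F-P|\le Cm^{-t}$ on those supports. The corresponding coefficients of $\Pi_m(F-P)$ are therefore $O(m^{-t})$. Since $\Pi_mP=P$ near $x$, we get $|\partial^a(\Pi_mF-P)(x)|\le Cm^{|a|-t}$. All three bounds follow. ∎

**Lemma A.2.** *Assume C1–C3, let $(k,K)$ be admissible, and let $(\hat F,F)$ be $(\hat f,f_1)$ or $(\hat r,r)$. For large $n$:*

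*(i) $|E\hat F-\Pi_KF|\le CK^{-(\alpha+\beta)}$;*

*(ii) $E|\partial^a(\hat F-\Pi_KF)(x)|^2\le C\zeta^2K^{2|a|}$ for all $x$ and $|a|\le\ell$;*

*(iii) $\operatorname{Var}\int G\hat F\le CK^{2\nu}\|G\|^2/n$ for every $G\in L^2$.*

*Proof.* Let $\theta_z$ be the coefficients of $\Pi_KF$; they are bounded. Put $A_z=I-S^{(1)}_{K,z}/c_2$, so that $\|A_z\|\le q_0:=1-c_1/c_2<1$. By (3) and the independence of the batches,

$$E(\theta_z^j\mid\theta^{j-1})=A_z\theta_z^{j-1}+(I-A_z)\theta_z .$$

Hence $E\theta_z^j=(I-A_z^j)\theta_z$. As $q_0^J$ is smaller than any power of $1/n$, this proves (i).

Let $U_j$ be the largest eigenvalue of the covariance matrix of the stacked vector $\theta^j$. Then $E|\theta_z^j|^2\le C(1+U_j)$. Given $\theta^{j-1}$, the random part of $\mathbf c^\top\theta^j$ consists of averages of the type (3), applied to the two functions

$$K^d\sum_z\mathbf c_z^\top B_{K,z},\qquad K^d\sum_z(\mathbf c_z^\top B_{K,z})(v_{K,z}^\top\theta_z^{j-1}).$$

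The supports of the summands have bounded overlap. By (A.1) and (A.2) with $m=K$,

$$\operatorname{Var}(\mathbf c^\top\theta^j\mid\theta^{j-1})\le C\zeta^2(J-j+1)^2\sum_z|\mathbf c_z|^2\big(1+|\theta_z^{j-1}|^2\big).$$

The law of total variance gives

$$U_j\le q_0^2U_{j-1}+C\zeta^2(J-j+1)^2(1+U_{j-1}).$$

Admissibility implies $\zeta^2J^2\to0$. For large $n$ we therefore have $U_j\le q_0U_{j-1}+C\zeta^2(J-j+1)^2$, and

$$U_J\le C\zeta^2\sum_{i\ge0}q_0^i(i+1)^2\le C\zeta^2 .$$

Together with the bound $Cq_0^J$ on the bias, this gives (ii). Finally,

$$\operatorname{Var}\int G\hat F\le U_J\sum_z\Big|\int GB_{K,z}\Big|^2\le C\zeta^2K^{-d}\|G\|^2,$$

which is (iii). ∎

**Proof of Proposition 2.1.** By (3),

$$E\{R(\psi)\mid\hat f,\hat r\}=\int\psi\delta p_2+\int\psi\,(\hat r-r)(\hat f-f_1)\,p_1. \tag{A.3}$$

Write $\hat r-r=b_r+Z_r$ and $\hat f-f_1=b_f+Z_f$, where $b_r,b_f$ are deterministic and $Z_r,Z_f$ are independent and centered. On the support of $\psi$, Lemmas A.1 and A.2 give $|b_r|\le CK^{-\alpha}$ and $|b_f|\le CK^{-\beta}$. The last integral in (A.3) has mean $\int\psi b_rb_fp_1$, which proves the bias bound.

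Note that $\|\partial^a\psi\|\le Ck^{|a|}|\mathbf c|$. By Lemma A.2(iii), the integrals containing $b_rZ_f$ and $b_fZ_r$ have variance at most $CK^{2\nu-2\gamma}|\mathbf c|^2/n$. Conditioning on $Z_r$ shows that the integral containing $Z_rZ_f$ has variance at most

$$CK^{2\nu}E\|\psi Z_r\|^2/n\le CK^{4\nu+d}|\mathbf c|^2/n^2 .$$

Thus (A.3) has variance at most $CV_{k,K}|\mathbf c|^2$.

It remains to bound the expected conditional variance. By (A.1), it suffices to show that

$$E\|\psi\hat F\|_\nu^2\le C(k^{2\nu}+a_K^2+K^{2\nu}\zeta^2)|\mathbf c|^2\quad\text{for }\hat F\in\{1,\hat f,\hat r,\hat r\hat f\}. \tag{A.4}$$

Suppose that $m\ge k$ and that a random function $Z$ satisfies $E|\partial^aZ(x)|^2\le b^2m^{2|a|}$ on $[-1,2]^d$ for $|a|\le\ell$. Leibniz's rule and (A.2) give

$$\{E\|\psi Z\|_\nu^2\}^{1/2}\le Cb\,m^\nu|\mathbf c|. \tag{A.5}$$

Let $F_m$ be $1$, $\Pi_mf_1$, $\Pi_mr$ or $\Pi_mr\cdot\Pi_mf_1$, according to the choice of $\hat F$. Decompose

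$$\hat F=F_k+\sum_{m=k,2k,\dots,K/2}(F_{2m}-F_m)+(\hat F-F_K).$$

By Lemma A.1, (A.5) applies to $F_k$ at resolution $k$ with $b=C$, and to $F_{2m}-F_m$ at resolution $m$ with $b=Cm^{-\gamma}$. It applies to $\hat F-F_K$ at resolution $K$ with $b=C\zeta$, by Lemma A.2(ii) and the independence of $\hat f$ and $\hat r$. Minkowski's inequality now gives (A.4). ∎

**Lemma A.3.** *In the settings of Theorems 2.1 and 2.4, the pair (9) is admissible for large $n$, and $V_{k,K}\le C\rho_n^{2+\vartheta}$. For testing, this holds uniformly in $s\in[s_0,D]$.*

*Proof.* Write $\rho=\rho_n$, so that $n=\rho^{-\kappa}$. From $\kappa\ge\kappa_0$ we get $k^{2\nu}/n\le C\rho^{2+\vartheta}$.

Suppose that $s\le\alpha+\beta$, so that $K=k$. Then $\zeta^2\le C\rho^{2+\vartheta-d/s}$. The exponent is positive, which gives admissibility. Also $a_K\le Ck^\nu$ and $K^{4\nu+d}/n^2=\zeta^2k^{2\nu}/n$, so the bound on $V_{k,K}$ follows.

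Suppose that $s>\alpha+\beta$. From $\kappa\ge\kappa_2$ we get $K^{4\nu+d}/n^2\le C\rho^{2+\vartheta}$. Multiplying by $K^d$ gives $\zeta^4\le C\rho^{2-d/(\alpha+\beta)}$, and admissibility follows from C2. If $\nu>\gamma$, then $\kappa\ge\kappa_1$ gives

$$a_K^2/n\le CK^{2(\nu-\gamma)}/n\le C\rho^{2+\vartheta}.$$

If $\nu<\gamma$, then $a_K\le C$. If $\nu=\gamma$, then $s$ is finite and $a_K\le C\ln n\le Ck^\nu$. For testing, all constants and exponents are uniform over $[s_0,D]$. ∎

**Proof of Theorem 2.1.** Stack the vectors $k^{d/2}R(B_{k,z})$, $z\in\{0,\dots,k\}^d$. Let $\mathbf m$ and $\Sigma$ be the mean and covariance matrix of the result, whose dimension is at most $Ck^d$. Let $\mathbf m_0$ be obtained by stacking $k^{d/2}\int B_{k,z}\delta p_2$. Since $\|\psi\|_1\le C|\mathbf c|$, Proposition 2.1 gives

$$|\mathbf m-\mathbf m_0|\le CK^{-(\alpha+\beta)},\qquad\|\Sigma\|\le CV_{k,K}.$$

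With $T=T_{k,K}$ and $t=t_{k,K}$, it follows that

$$ET=|\mathbf m|^2,\qquad\operatorname{Var}T=2\mathbf m^\top\Sigma\mathbf m+\operatorname{tr}\Sigma^2\le C(t|\mathbf m|^2+t^2). \tag{A.6}$$

Under $H_0$ we have $\mathbf m_0=0$, so $ET^2\le Ct^2$. The type I error is at most $C/C_*^2$, for every admissible pair.

Under the alternative, let $v_{k,z}^\top\theta_z$ be the Taylor polynomial of $\delta$ at $z/k$. Then

$$k^d\int B_{k,z}\delta p_2=S^{(2)}_{k,z}\theta_z+O(k^{-s}). \tag{A.7}$$

Moreover, $|\delta|\le C(|\theta_z|+k^{-s})$ on the cube $|kx-z|_\infty\le1$. These cubes cover $\Omega$, so

$$\|\delta\|_{L^2(\Omega)}^2\le C(|\mathbf m_0|^2+k^{-2s})\le C(|\mathbf m|^2+t+k^{-2s}).$$

Since $k^{d/2}\asymp\rho_n^{-\vartheta}$, Lemma A.3 gives $t+k^{-2s}\le C\rho_n^2$. If $\|\delta\|_{L^2(\Omega)}/\rho_n$ exceeds a large enough constant, then $|\mathbf m|^2\ge2C_*t$. By (A.6) and Chebyshev's inequality, the type II error is then at most $C/C_*$ for $C_*\ge1$. Taking $C_*$ large completes the proof. ∎

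**Proof of Theorem 2.2.** Apply the preceding proof with the fold size $n'\asymp n/\ln\ln n$, choosing the constants so that both errors are at most $1/10$. This can be done uniformly in $s\in[s_0,D]$.

By Hoeffding's inequality, a vote among the folds then errs with probability at most $\exp\{-2(0.4)^2\cdot10\ln\ln n\}\le(\ln n)^{-3}$. There are at most $C(\ln n)^2$ admissible pairs, so the type I error tends to zero. Under the alternative, the pair (9) for $(n',s)$ alone leads to rejection with probability at least $1-(\ln n)^{-3}$. ∎

**Proof of Theorem 2.4 (upper bound).** Let $v_{k,z}^\top\theta$ be the Taylor polynomial of $\delta$ at $x_0$, and write $S=S^{(2)}_{k,z}$. Then $|\theta|\le C$, and (A.7) holds with $\theta$ in place of $\theta_z$. When $s=\infty$ its remainder is zero. We have

$$|\hat\delta(x_0)-\delta(x_0)|\le C\big\{|k^dR(B_{k,z})-S\theta|+\|\tilde S-S\|\big\}.$$

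Projection does not increase the Frobenius distance to $S$, so (A.1) and (A.2) give $E\|\tilde S-S\|^2\le Ck^{2\nu+d}/n$. Each entry of $k^dB_{k,z}$ is a function $\psi$ as in Proposition 2.1, with $\|\psi\|_1\le C$ and $|\mathbf c|=k^{d/2}$. The risk is therefore at most $C\{\rho_n+(k^dV_{k,K})^{1/2}\}$. This is $O(\rho_n)$ by Lemma A.3. ∎

We turn to the lower bounds. Correlated perturbations of two nuisance functions were used by Robins et al. (2009) and Kennedy et al. (2024), and random signs on blocks by Ingster (1993). The next two lemmas make these ideas usable after convolution.

Put $h=1/K$. Let $\Lambda$ be the probability density proportional to

$$|\phi-\phi_h|+h^\ell\sum_{|a|=\ell}|\partial^a\phi_h|+h^\nu\phi .$$

By C4, this function is at most $Ch^\nu\Lambda$. Let $\triangle$ denote the Laplacian.

**Lemma A.4.** *Let $\omega=\triangle^{m_0}\Psi$, where $\Psi$ and all its derivatives are bounded. Let $G$ be smooth with $|\partial^aG|\le C_aK^{(1-\varsigma)|a|}$ for all $a$, where $\varsigma\in(0,1]$ and $\varsigma(2m_0-\ell)\ge\nu$. If $S$ contains $\operatorname{supp}G\cap\operatorname{supp}\Psi(K\cdot)$, then*

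$$|\phi*\{G\,\omega(K\cdot)\}|\le CK^{-\nu}\,\Lambda*1_S .$$

*Proof.* We use the identity

$$G\,\partial^aF=\sum_{b\le a}(-1)^{|b|}\binom ab\partial^{a-b}(F\,\partial^bG).$$

It expresses $G\,\omega(K\cdot)$ as a fixed linear combination of terms $h^{|a|}\partial^aF_b$, where $|a|+|b|=2m_0$ and $F_b=\Psi(K\cdot)\,h^{|b|}\partial^bG$. For each $a'$,

$$|h^{|a'|}\partial^{a'}F_b|\le Ch^{\varsigma|b|}1_S .$$

If $|a|<\ell$, then $\varsigma|b|\ge\nu$, and the convolution of the term with $\phi$ is bounded by $Ch^\nu\phi*1_S$.

If $|a|\ge\ell$, write $\phi=(\phi-\phi_h)+\phi_h$ and move $\ell$ derivatives onto $\phi_h$. The convolution is then bounded by

$$C\Big(|\phi-\phi_h|+h^\ell\sum_{|a'|=\ell}|\partial^{a'}\phi_h|\Big)*1_S .$$

Both bounds are at most $Ch^\nu\Lambda*1_S$. ∎

In what follows, an observation is a triple $(W,A,Y)\in\mathbb R^d\times\{-1,1\}^2$. Densities are taken with respect to Lebesgue measure times the uniform distribution on $\{-1,1\}^2$.

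**Lemma A.5.** *Let $q$ be a probability density on $\mathbb R^d$. Consider the densities*

$$q(w)+\sum_jt_j\,e_j(A,Y)F_j(w),\qquad t_j\in\{-1,0,1\}, \tag{A.8}$$

*where each $e_j$ is one of $A$, $Y$ and $AY$. Suppose that $|F_j|\le\epsilon_jq_j$, where*

$$0<\epsilon_j\le\tfrac12,\qquad q_j\ge0,\qquad\sum_jq_j\le q,\qquad\pi_j:=\int q_j\ge(\ln n)^2/n .$$

*Let $Z_j\sim N(t_j\sqrt{\eta_j},1)$ be independent, with $\eta_j\ge36n\pi_j\epsilon_j^2$. Then a Markov kernel not depending on $t$ turns $(Z_j)$ into $4n$ independent observations from (A.8), up to a total variation error that is $o(1)$ uniformly in $t$.*

*Proof.* Generate one observation as follows. With probability $\pi_j$, choose the index $j$, draw $W$ from $q_j/\pi_j$, and take a fresh random sign $X$ with mean $t_j\epsilon_j$. Then draw $(A,Y)$ from the density

$$1+X\,e_j(A,Y)F_j(W)/\{\epsilon_jq_j(W)\}.$$

With the remaining probability, draw $W$ from the density proportional to $q-\sum_jq_j$, and take $(A,Y)$ uniform. The resulting density is exactly (A.8).

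The sign $X$ can be taken to be the sign of an $N(t_jz_j,1)$ variable, where $2\Phi(z_j)-1=\epsilon_j$. Here $z_j\le2\epsilon_j$. There are at most $n$ indices. By Chernoff's bound, $\lceil8n\pi_j\rceil$ such variables suffice for every $j$, except with probability at most $n\exp\{-(\ln n)^2\}$.

By sufficiency, these variables can be generated from their normalized sum. That sum has variance one and mean $t_jz_j\lceil8n\pi_j\rceil^{1/2}$. Since $z_j^2\lceil8n\pi_j\rceil\le\eta_j$, it can be generated from $Z_j$ by rescaling and adding independent noise. ∎

**Proof of Theorem 2.3 and of the lower bound in Theorem 2.4.** Write $\rho=\rho_n$, take $(k,K)$ from (9), and let $c>0$ be small. We construct a prior with $\delta=0$ and a prior with $\delta\in\mathcal H(s)$. Under the second, $\|\delta\|_{L^2(\Omega)}$ (for testing) or $|\delta(x_0)|$ (for estimation) will be of order $\rho$. It suffices to show that the total variation distance between the two mixtures can be made arbitrarily small, for large $n$, by the choice of $c$.

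Put $N=k^d$ for testing and $N=1$ for estimation. In both cases,

$$\sqrt N\,k^{-d}\asymp\rho^\vartheta. \tag{A.9}$$

*Step 1. The baseline.* Let $\Omega_*=[-3,4]^d$. Choose a cube $\mathcal C$, depending only on $\phi$ and $d$, such that $\phi*1_{\mathcal C}\ge1/2$ on $\Omega_*$. Define the probability density

$$p=c_p\max\{1_{\Omega_*},\ \Lambda*1_{\mathcal C}\}.$$

Then $(7^d+|\mathcal C|)^{-1}\le c_p\le1$ and $p=c_p$ on $\Omega_*$. Moreover,

$$q:=\phi*p\ge\tfrac12c_p\,\Lambda*1_{\Omega_*}. \tag{A.10}$$

All responses will take the values $\pm1$. Label the samples $1$ and $2$ by $A=-1$ and $A=1$, and write $p_{[A]}$ and $f_{[A]}$ for their design densities and curves. Consider $4n$ observations with independent uniform labels. They contain $n$ observations from each population with probability tending to one, so it is enough to work with this pooled experiment. The density of one pooled observation is $\phi*\{p_{[A]}(1+Yf_{[A]})\}$.

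We apply Lemma A.5 with $q_j=(c_p/6)\,\Lambda*1_{S_j}$, where the cubes $S_j\subset\Omega_*$ have side at least $1/K$ and cover almost every point at most three times. Then $\sum_jq_j\le q$ by (A.10). Also $\pi_j\asymp|S_j|$, and $\pi_j\ge(\ln n)^2/n$ by admissibility.

Fix $\Psi\in C_c^\infty((0,1)^d)$ such that $g=\triangle^{m_0}\Psi$ has $\int g^2=1$, with $m_0$ large enough for the uses of Lemma A.4 below. Write $g_i=g(K\cdot-i)$, which is supported in cell $i$ of side $1/K$.

*Step 2. The case $\kappa=\kappa_0$.* Take $p_1=p_2=p$ and $f_1=0$. If $s=\infty$, compare $f_2=0$ with $f_2=cn^{-1/2}$. The total variation distance is $O(c)$.

If $s<\infty$, use $K=k$ in Step 1. Compare $f_2=0$ with $f_2=c\rho\sum_i\xi_ig_i$, where the $\xi_i$ are independent fair signs. For testing, the sum runs over the $N$ cells of $\Omega$. For estimation, use one cell, translated so that $|g_i(x_0)|=\|g\|_\infty$. For small $c$ we have $\delta\in\mathcal H(s)$, with the required separation.

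The pooled density has the form (A.8), with two terms per cell, corresponding to $Y$ and $AY$. Both have coefficient $\xi_i$. By Lemma A.4 with $G=1$, we may apply Lemma A.5 with every $\eta_j$ equal to $\eta=Cc^2n\rho^2k^{-2\nu-d}$. In the Gaussian experiment, the chi-square divergence from the null is

$$\{\cosh(2\eta)\}^N-1\le e^{2N\eta^2}-1 .$$

By (A.9), $\sqrt N\eta\le Cc^2n\rho^{\kappa_0}=Cc^2$. This settles the case.

*Step 3. The priors when $\kappa>\kappa_0$.* If $s\le\alpha+\beta$, then (8) and C2 give $\kappa=\kappa_0$. So now $s>\alpha+\beta$. Hence $K^{-(\alpha+\beta)}\asymp\rho$, and $k\le K^{1-\varsigma}$ for some fixed $\varsigma>0$ and all large $n$.

Choose nonoverlapping cubes $I_1,\dots,I_N\subset\Omega_*$, called blocks. Each is a union of cells and has side between $1/k$ and $7/k$. Choose smooth $G_l$ supported in $I_l$, with $|\partial^aG_l|\le C_ak^{|a|}$, as follows.

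- For testing, the blocks partition $\Omega$ and the $G_l$ are rescaled copies of one nonzero bump.
- For estimation with $s<\infty$, we require $G_1(x_0)=1$.
- For $s=\infty$, we have $k=1$, and we take $I_1=\Omega_*$ and $G_1=1$ on $\Omega_+$.

Attach independent fair signs $\tau_l$ to the blocks and $\xi_i$ to the cells within them. Put

$$G_\tau=\sum_l\tau_lG_l,\qquad\lambda=cK^{-\alpha},\qquad\mu=cK^{-\beta}.$$

Let $\iota=0$ denote the null prior and $\iota=1$ the alternative prior. Set $\sigma_i=(-1)^{i_1}$ if $\iota=0$, where $i_1$ is the first coordinate of $i$, and $\sigma_i=1$ if $\iota=1$. With $\mu_\iota=\mu/(1-\iota\lambda^2)$, define

$$\Delta_1=\lambda\sum_i\xi_ig_i,\qquad\Delta_2=\mu_\iota G_\tau\sum_i\sigma_i\xi_ig_i,\qquad\Delta_3=-\iota\lambda\mu_\iota G_\tau,$$

$$p_{[A]}=p\,(1+A\Delta_1),\qquad f_{[A]}=\Delta_2+A\Delta_3 .$$

The $p_{[A]}$ integrate to one, because $\int g=0$ and $p$ is constant on $\Omega_*$. The derivatives of order $a$ of $r-1$, $f_1$ and $\delta=2\Delta_3$ are bounded by constant multiples of

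$$cK^{|a|-\alpha},\qquad cK^{|a|-\beta},\qquad c^2\rho\,k^{|a|},$$

respectively. For small $c$, therefore, $|f_{[A]}|\le1$, Conditions C1 and C2 hold, and $\delta\in\mathcal H(s)$. When $\iota=0$ we have $\delta=0$. When $\iota=1$ the separation is of order $c^2\rho$.

*Step 4. Reduction to a Gaussian experiment.* Expanding the product gives

$$p_{[A]}(1+Yf_{[A]})=p\,\big\{1+A\Delta_1+Y(\Delta_2+\Delta_1\Delta_3)+AY(\Delta_1\Delta_2+\Delta_3)\big\}.$$

By the choice of $\mu_\iota$ and the disjointness of the cells,

$$\Delta_2+\Delta_1\Delta_3=\mu G_\tau\sum_i\sigma_i\xi_ig_i,\qquad\Delta_1\Delta_2+\Delta_3=\lambda\mu_\iota G_\tau\,\omega_\iota(K\cdot),$$

where $\omega_\iota=\sum_{i\in\mathbb Z^d}\sigma_ig^2(\cdot-i)-\iota$. For both values of $\iota$, this function is smooth and periodic with mean zero. It is therefore $\triangle^{m_0}$ of a smooth periodic function.

The pooled density thus has the form (A.8), with three types of terms:

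| Type | Index | $t_j$ | $e_j$ | $F_j/c_p$ | $S_j$ |
|---|---|---|---|---|---|
| 1 | cell $i$ | $\xi_i$ | $A$ | $\lambda\,\phi*g_i$ | cell $i$ |
| 2 | cell $i$ in $I_l$ | $\tau_l\xi_i$ | $Y$ | $\mu\sigma_i\,\phi*(G_lg_i)$ | cell $i$ |
| 3 | block $l$ | $\tau_l$ | $AY$ | $\lambda\mu_\iota\,\phi*\{G_l\,\omega_\iota(K\cdot)\}$ | $I_l$ |

By Lemma A.4 we may take $\epsilon_j$ equal to $CK^{-\nu}$ times $\lambda$, $\mu$ and $\lambda\mu$ for the three types. Lemma A.5 then applies with

$$\eta_1=CnK^{-2\nu-d}\lambda^2,\qquad\eta_2=CnK^{-2\nu-d}\mu^2,\qquad\eta_3=CnK^{-2\nu}k^{-d}\lambda^2\mu^2 .$$

Introduce an auxiliary prior under which the coefficients of types 1 and 2 are independent fair signs, and those of type 3 are zero. The resulting law of the pooled sample does not depend on $\iota$, because the factors $\sigma_i$ are absorbed by the signs. By the triangle inequality, it suffices to compare each of our two priors with this one. By Lemma A.5, the comparison can be made in the Gaussian experiment.

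*Step 5. The second moment.* Let $Q$ be the law of the variables $Z_{1i},Z_{2i},Z_{3l}$ under the auxiliary prior. We use the identity

$$\cosh(x+\tau y)=\cosh x\,\cosh y\,(1+\tau\tanh x\tanh y),\qquad\tau=\pm1 .$$

After averaging over $\xi$, the likelihood ratio with respect to $Q$ for given $\tau$ is

$$\prod_l\Big[e^{\tau_l\sqrt{\eta_3}Z_{3l}-\eta_3/2}\prod_{i\in I_l}(1+\tau_lH_i)\Big],\qquad H_i=\tanh(\sqrt{\eta_1}Z_{1i})\tanh(\sqrt{\eta_2}Z_{2i}).$$

Under $Q$, the $H_i$ are centered and independent of each other and of the $Z_{3l}$. Since $\tanh^2x\le\min\{1,x^2\}$,

$$\upsilon:=E_QH_i^2\le\min\{1,\ 2\eta_1,\ 2\eta_2,\ 4\eta_1\eta_2\}.$$

Each block has the same number $L\le C(K/k)^d$ of cells. Averaging over $\tau$, we find that the second moment of the likelihood ratio is

$$\Big\{\frac{e^{\eta_3}(1+\upsilon)^L+e^{-\eta_3}(1-\upsilon)^L}2\Big\}^N\le\{\cosh(\eta_3+L\upsilon)\}^N\le\exp\{N(\eta_3+L\upsilon)^2/2\}. \tag{A.11}$$

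Now $\lambda\mu\asymp c^2\rho$ and $\min\{\lambda,\mu\}\asymp cK^\gamma\rho$. By (A.9),

$$\sqrt N(\eta_3+L\upsilon)\le Cc^2\rho^{2+\vartheta}\Big[nK^{-2\nu}+\min\big\{nK^{2\gamma-2\nu},\ n^2K^{-4\nu-d}\big\}\Big].$$

The first term in the bracket is no larger than the minimum, because $\gamma\ge0$ and $K^{2\nu+d}\le n$. Substituting $n=\rho^{-\kappa}$ and $K\asymp\rho^{-1/(\alpha+\beta)}$ gives

$$\sqrt N(\eta_3+L\upsilon)\le Cc^2\min\big\{\rho^{\kappa_1-\kappa},\ \rho^{2(\kappa_2-\kappa)}\big\}=Cc^2,$$

since $\kappa$ equals $\kappa_1$ or $\kappa_2$. By (A.11), the two mixtures are within $Cc^2+o(1)$ in total variation. This proves both lower bounds.

Finally, suppose that $\alpha\le\beta$, that $\kappa=\kappa_1$, and that the designs are disclosed. In Step 2 they are already fixed. In Steps 3–5, disclosing them amounts to adding the type 1 coefficients $\xi$ to the data, under all three priors. The calculation is unchanged, except that $\tanh(\sqrt{\eta_1}Z_{1i})$ is replaced by $\xi_i$. The bound $\upsilon\le2\eta_2$ still holds. Since $\mu\le\lambda$, it gives $\sqrt N(\eta_3+L\upsilon)\le Cc^2\rho^{\kappa_1-\kappa}=Cc^2$, as before. ∎
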